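**Codimension thresholds for finite-time convex intersection over switching networks**

Claude

*Autonomous unpublished manuscript*

Dear editor,

Agents that each know one convex set are often required to agree on a point of all the sets. Nedić et al. [1] and Shi et al. [2] achieved this asymptotically on jointly connected networks, which need not be connected at any instant. Cortés [3] and Wang et al. [4] obtained finite-time consensus from non-Lipschitz feedback, and Lin et al. [5] applied such feedback to distributed optimization. Yang et al. [6] gave a finite-time projection scheme for a static connected network and an intersection with interior points. Notarstefano et al. [7] obtained finite termination on jointly connected networks when whole constraints can be transmitted. Bürger et al. [8] handled general convex sets by transmitting cutting planes, with asymptotic convergence.

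This study asks whether any protocol can combine the finite-time convergence of [6] with the networks and general sets of [2]. The answer depends on the codimension of the intersection. We prove four results, in models defined below.

- Codimension at most one can be solved in finite time on every jointly strongly connected network, with one auxiliary scalar per agent (Theorem 1).
- If some two agents are never in the same connected component, codimension two defeats every *regular* protocol. This means a finite-dimensional differential inclusion, without finite escape, that is upper semicontinuous in time, states and sets (Theorem 2).
- Allow unlimited memory and messages, but let the agents act deterministically and sense their sets through local projections. On a known periodic, jointly strongly connected network that is never strongly connected, the threshold is exactly $h+1$. Here $h$ is the largest number such that any $h$ agents are at some time mutually connected (Theorem 3).
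- The same obstructions rule out finite-time minimization of a sum of smooth strongly convex costs. The first applies in every dimension, and the second in dimension at least two (Theorem 4).

The closest earlier lower bounds known to us are those of Abelson [9] and Luo et al. [10], which count real-valued messages that depend smoothly on the data. Finite-time feedback is not smooth, and mere continuity is much less restrictive: Krieg et al. [11] located a vector of $\mathbb R^m$ to any precision with $O(\log m)$ adaptive continuous measurements. Our proof of Theorem 2 combines pointer chasing from communication complexity [12] with essential families from dimension theory [13]. Theorem 3 uses the resisting oracle of Nemirovski et al. [14], a form of facial reduction [15], and the classical covering of the singular points of a convex set by rectifiable sets [16].

*Problem formulation and main results.* There are $N\geqslant2$ agents with positions $x_i\in\mathbb R^n$ and dynamics $\dot x_i=u_i$. Agent $i$ holds a nonempty compact convex set $X_i$, with projection $P_{X_i}$ and distance function $d_i$. An *instance* is a list of such sets with

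$$X=\bigcap_{i=1}^N X_i\neq\emptyset .$$

Its *codimension* is $n-\dim X$, so [6] concerns codimension zero. A protocol *solves the instance in finite time* if, along every solution, all agents eventually rest at the same point of $X$.

The network is a directed graph $\mathcal G(t)$ that is constant on intervals $[t_k,t_{k+1})$, where $0=t_0<t_1<\cdots$ and $t_k\to\infty$. Agent $i$ hears the agents in $N_i(t)$. We use three notions.

- The network is *jointly strongly connected* if the arcs that are present for an infinite total time form a strongly connected graph.
- It *separates* two agents if they never lie in the same connected component of $\mathcal G(t)$, with directions ignored.
- Its *meeting number* is the largest $h\leqslant N$ such that every set of $h$ agents lies, at some time, in one strongly connected component of $\mathcal G(t)$.

For example, let $N=3$ and activate the undirected edges $\{1,3\}$ and $\{2,3\}$ alternately for unit times. This network is jointly strongly connected, separates agents 1 and 2, and has $h=1$. The scheme of [6] already fails on it for $X_i=[-1,2]$ and $x(0)=(1,0,0)$. Each active pair meets at its midpoint, so the positions at integer times are dyadic, whereas their mean is $1/3$.

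We begin with a control law. Choose points $q_r\in\mathbb Q^n$, $r\in\mathbb Z$, with $q_r\ne q_{r+1}$, so that every ordered pair of distinct rational points occurs as $(q_r,q_{r+1})$ for infinitely many $r$ of each sign. Let $\gamma:\mathbb R\to\mathbb R^n$ be the unit-speed polygonal path through them, with $\gamma(\tau_r)=q_r$ and direction $e_r$ on $(\tau_r,\tau_{r+1})$. Put

$$p_{ir}=P_{X_i}(q_r)-q_r,\qquad \lambda_{ir}=\frac{\|p_{ir}\|^2}{\max\{p_{ir}^{\mathrm T}e_r,\ \|p_{ir}\|/2\}},$$

with $\lambda_{ir}=0$ if $p_{ir}=0$. These quantities are continuous in $X_i$ for the Hausdorff metric. Agent $i$ stores and transmits a scalar $\theta_i$. For $\theta_i\in(\tau_r,\tau_{r+1})$ it applies

$$\begin{aligned}
\dot\theta_i=\min\Big\{1,\ &d_i(\gamma(\theta_i))+d_i(q_r+\lambda_{ir}e_r)+[\tau_r+\lambda_{ir}-\theta_i]_+^{1/2}\\
&+\sum_{j\in N_i(t)}[\theta_j-\theta_i]_+^{1/2}\Big\},\qquad u_i=-\operatorname{sgn}(x_i-\gamma(\theta_i)),
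\end{aligned}\tag{1}$$

where $[a]_+=\max\{a,0\}$. At $\theta_i=\tau_r$, any rate between the two one-sided values is allowed. The signum acts coordinatewise, with $\operatorname{sgn}(0)=[-1,1]$.

**Theorem 1.** On every jointly strongly connected network, and from every initial state, the law (1) solves every instance of codimension at most one in finite time.

*Proof.* Each $\theta_i$ is nondecreasing. Let $M=\max_i\theta_i$. For almost every $t$, we have $\dot M=\dot\theta_i$ for an agent attaining the maximum, and the sum in (1) vanishes for that agent.

First we bound $M$. The set $X$ contains an $(n-1)$-dimensional ball $B$. Let $c$ be its center, $H$ its hyperplane and $\nu$ a unit normal, regarded as pointing upward. If $X_i$ has a point strictly below $H$, then $c-\varepsilon\nu$ is interior to $X_i$ for small $\varepsilon>0$. We can therefore choose $r$, with $\tau_r>M(0)$, $q_r$ near $c-\varepsilon\nu$ and $q_{r+1}$ near $c+\varepsilon\nu$, such that:

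- $q_r$ belongs to every $X_i$ that has a point strictly below $H$;
- $P_H(q_r)\in B$ and $\nu^{\mathrm T}e_r\geqslant1/2$;
- $\gamma(\theta^*)\in B$ for some $\theta^*\in(\tau_r,\tau_{r+1})$.

For each $i$, either $q_r\in X_i$ and $\lambda_{ir}=0$, or $P_{X_i}(q_r)=P_H(q_r)$ and $\tau_r+\lambda_{ir}=\theta^*$. In both cases the two terms of (1) containing $\lambda_{ir}$ vanish for $\theta_i\in[\theta^*,\tau_{r+1})$. While $M$ is in this interval, $\dot M\leqslant M-\theta^*$, because $\gamma(\theta^*)\in X$. Gronwall's inequality gives $M(t)\leqslant\theta^*$ for all $t$.

Thus each $\theta_i$ has a limit $\bar\theta_i$, and $\dot\theta_i$ is integrable. By (1), $\gamma(\bar\theta_i)\in X_i$, and $\bar\theta_j\leqslant\bar\theta_i$ whenever $i$ hears $j$ for an infinite total time. Hence all limits equal one value $\bar\theta$, and $\gamma(\bar\theta)\in X$.

Suppose that no agent reaches $\bar\theta$. Now take $r$ with $\bar\theta\in(\tau_r,\tau_{r+1}]$. Eventually all $\theta_i$ lie in $(\tau_r,\bar\theta)$, so integrability forces $q_r+\lambda_{ir}e_r\in X_i$. Also $\tau_r+\lambda_{ir}<\bar\theta$, since otherwise

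$$\dot\theta_i\geqslant\min\{1,(\bar\theta-\theta_i)^{1/2}\},\tag{2}$$

which gives arrival in finite time. Eventually, therefore, $\theta_i>\tau_r+\lambda_{ir}$ and $\gamma(\theta_i)$ lies between two points of $X_i$, for every $i$. Then $\dot M=0$, which contradicts $M\to\bar\theta$.

So some agent reaches $\bar\theta$. Any agent that hears it satisfies (2) while doing so. By joint strong connectivity, all agents reach $\bar\theta$ in finite time. Each $x_i$ then reaches $\gamma(\bar\theta)$ in finite time. ∎

To show that this is optimal, give each agent a state $s_i=(x_i,z_i)$, where $z_i$ has any finite dimension. Call a protocol *regular* if, on each $[t_k,t_{k+1}]$, the connected components $C$ of $\mathcal G(t_k)$, with directions ignored, evolve independently by inclusions

$$\dot s_C\in F_{k,C}\big(t,s_C,(X_i)_{i\in C}\big).\tag{3}$$

Here $F_{k,C}$ has nonempty compact convex values and is jointly upper semicontinuous, with the Hausdorff metric on sets. We also require that no solution of (3) escape to infinity in finite time.

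A regular protocol may use complete knowledge of the sets in a component and of the switching schedule. Continuous feedback of states and projections is regular if there is no finite escape. The law (1) is regular. So is the Filippov system of [6], because its projection term is the subdifferential of $d_i$, which is upper semicontinuous in $(x_i,X_i)$. Other locally bounded discontinuous laws without finite escape are covered after regularization in both the states and the sets, which may add solutions.

Both impossibility proofs use the following instances. Let $|\psi|_\ell$ be the largest supremum norm of the derivatives of $\psi$ of orders $0,\ldots,\ell$. Fix $2\leqslant L\leqslant N$ and $c_0\in\mathbb R^d$ with $\|c_0\|\leqslant1$. Consider smooth functions

$$f_i(y)=\|y-c_0\|^2+\varphi_i(y),\qquad |\varphi_i|_2\leqslant1,\qquad i=1,\ldots,L.\tag{4}$$

Their Hessians have eigenvalues in $[1,3]$. For $n\geqslant d+L-1$, write $x=(y,w,\zeta)$ with $y\in\mathbb R^d$ and $w\in\mathbb R^{L-1}$. Put $w_L=-(w_1+\cdots+w_{L-1})$, and define

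$$X_i=\{x\in[-3,3]^n:w_i\geqslant f_i(y)\}\quad(i\leqslant L),\qquad X_i=[-3,3]^n\quad(i>L).\tag{5}$$

A point of the cube with $y=c_0$ and $w_i=3$ satisfies the $i$th inequality with slack at least 2. Hence $X_i$ depends continuously on $\varphi_i$ in the supremum norm.

A *contact point* of a function is a point where it and its gradient vanish. Suppose that $\sum_i f_i$ has a contact point $c$ with $\|c-c_0\|\leqslant1$. The sum is then positive elsewhere, and adding the inequalities in (5) gives

$$X=\{(c,f_1(c),\ldots,f_{L-1}(c))\}\times[-3,3]^{\,n-d-L+1}.\tag{6}$$

This instance has codimension $d+L-1$.

**Lemma 1.** Let a smooth function $\Phi$ have a contact point $c$. Fix a ball $D$ centered at $c$, an order $\ell$ and $\varepsilon>0$. For every $c'$ close enough to $c$, there is a smooth $\psi$ supported in $D$, with $|\psi|_\ell\leqslant\varepsilon$, such that $c'$ is a contact point of $\Phi+\psi$.

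*Proof.* Take a smooth $\chi$ supported in $D$ and equal to 1 near $c$, and put

$$\psi(y)=-\chi(y)\big[\Phi(c')+\nabla\Phi(c')^{\mathrm T}(y-c')\big].$$

The coefficients of the affine factor tend to zero as $c'\to c$. ∎

Next, let $V$ be a countable set, $I$ a compact interval and $Q=I^V$ the corresponding compact metrizable cube. For $S\subset V$, call a compact set $A\subset Q$ *$S$-essential* if every continuous $g:Q\to I^S$ has a coincidence point in $A$, that is, a point $a\in A$ with $g(a)=a|_S$.

Essential sets are nonempty, and $Q$ is $V$-essential by Schauder's fixed point theorem. Extending $g$ by constant coordinates shows that an $S$-essential set $A$ is $S'$-essential for every $S'\subset S$. It also shows that

$$\{a\in A:a_v=j\}\ \text{ is } S'\text{-essential whenever } v\in S\setminus S' \text{ and } j\in I.\tag{7}$$

The next lemma says that a finite-dimensional state, given enough blocks of parameters, can leave one whole block undetermined.

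**Lemma 2.** Consider $\dot s\in G(t,s,a)$ on $[t',t'']$, where $a\in Q$, the state has dimension at most $m$, and $s(t')$ is fixed. Assume that $G$ is upper semicontinuous with nonempty compact convex values, and that no solution escapes. Let $A$ be $S$-essential, and let $S_1,\ldots,S_{2^m}$ be disjoint subsets of $S$. Then there are an index $j$, a state $s''$ and an $S_j$-essential set $A'\subset A$ such that every $a\in A'$ admits a solution with $s(t'')=s''$.

*Proof.* We use two standard results from [17, Chapter 1]. The approximate selection theorem gives locally Lipschitz maps $G_\mu$ whose graphs lie within $1/\mu$ of the graph of $G$. The convergence theorem, with Arzelà–Ascoli, shows that uniformly bounded solutions of $\dot s=G_\mu(t,s,a_\mu)$, where $\mu\to\infty$ and $a_\mu\to a$, have a subsequence converging uniformly to a solution of the inclusion for $a$.

For large $\mu$, the approximate solutions exist on $[t',t'']$ and are bounded uniformly in $a$ and $\mu$. Otherwise, stopping them on larger and larger spheres and taking a diagonal subsequence would produce an escaping solution. Their endpoints $\phi_\mu(a)$ are continuous in $a$.

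Tile the state space by closed grid cubes of side $1/\mu$. Color the cubes by the parities of their grid indices. There are at most $2^m$ colors, and distinct cubes of one color are disjoint. We claim that for some color $j$ and some cube $R$ of that color, the set $A_R=A\cap\phi_\mu^{-1}(R)$ is $S_j$-essential.

Suppose not. For each cube $R$ of color $j$, choose a continuous $g_R:Q\to I^{S_j}$ with no coincidence point in $A_R$. The nonempty sets $A_R$ of color $j$ are compact, disjoint and finite in number. By Tietze's theorem, one continuous map $g_j:Q\to I^{S_j}$ agrees with $g_R$ on each of them. The combined map $(g_j)_j$ has no coincidence point in $A$, since the sets $A_R$ cover $A$. This contradicts essentiality and proves the claim.

Choose such a cube $R_\mu$ for each large $\mu$. Along a subsequence, its color $j$ is constant, $R_\mu$ shrinks to a point $s''$, and $A_{R_\mu}$ converges in the Hausdorff metric to a compact set $A'\subset A$. Limits of coincidence points are coincidence points, so $A'$ is $S_j$-essential. Each $a\in A'$ is a limit of points $a_\mu$ with $\phi_\mu(a_\mu)\to s''$, and the convergence theorem supplies the required solution. ∎

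**Theorem 2.** Let $n\geqslant2$, and suppose that the network separates two agents. For every regular protocol and every initial state, there are an instance of codimension two and a solution such that $x_i(t_k)\notin X$ for all $i$ and all $k\geqslant1$.

*Proof.* Label the separated agents 1 and 2, and use (4) and (5) with $d=1$, $L=2$ and $c_0=0$. Let $m$ be the total state dimension, and put $b=2^m>N$.

First we construct a family of functions. Consider the tree of finite words over $\{1,\ldots,b\}$. To each node $v$ we attach a closed ball $D_v$ and a function $\Phi_v$ with a contact point at the center $c_v$ of $D_v$. At the root, take the unit ball and $L\|y\|^2$.

Given $v$ of depth $\ell$, Lemma 1 provides distinct points $c_{v1},\ldots,c_{vb}$ in the interior of $D_v$ and functions $\psi_{vj}$ supported in $D_v$ such that

$$|\psi_{vj}|_{\ell+2}\leqslant2^{-\ell-1},\qquad c_{vj}\text{ is a contact point of }\Phi_{vj}=\Phi_v+\psi_{vj}.\tag{8}$$

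Around these points choose disjoint closed balls $D_{vj}\subset D_v$ of radius at most $2^{-\ell-1}$.

Let $I=[1,b]$. For $\sigma\in I$, define the function $\Psi_v(\sigma)$ by piecewise linear interpolation of $\Psi_v(j)=\psi_{vj}$. Agent 1 *owns* the set $V_1$ of nodes of even depth, and agent 2 owns the set $V_2$ of nodes of odd depth. For $a\in I^{V_i}$, put

$$f_i^a=\|y\|^2+\sum_{v\in V_i}\Psi_v(a_v).\tag{9}$$

Balls of equal depth are disjoint. By (8), the series converges with all derivatives, uniformly in $a$, and has the form (4). Hence $f_i^a$ and the set $X_i$ depend continuously on $a$.

Next we choose the parameters. Let $V_i(v)$ be the part of $V_i$ in the subtree rooted at $v$. We maintain a current node $v$ and $V_i(v)$-essential sets $A_i\subset I^{V_i}$ for $i=1,2$. Initially, $v$ is the root and $A_i=I^{V_i}$. To *descend to $vj$* means to impose $a_v=j$ on the set of the owner of $v$, and to make $vj$ the current node. By (7), the owner's set stays essential for its part of the new subtree.

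Suppose that the state at time $t_k$ has been fixed. On $[t_k,t_{k+1}]$, the system splits into two independent blocks: the component of agent 1, and all other agents. Block $i$ depends only on the parameter of agent $i$. We make three moves.

(a) Let $i\in\{1,2\}$ be the agent that does not own $v$. Apply Lemma 2 to block $i$, the set $A_i$ and the disjoint index sets $V_i(v1),\ldots,V_i(vb)$. Replace $A_i$ by the resulting $V_i(vj)$-essential set. Fix the resulting state of block $i$ at time $t_{k+1}$, and descend to $vj$.

(b) Ownership of the current node has now changed. Repeat (a), which fixes the state of the other block at time $t_{k+1}$.

(c) Descend to a child whose ball contains none of the $y$-components of the $N$ positions just fixed. Such a child exists because $b>N$.

Each move preserves the essentiality of both sets for the current subtree. For every remaining pair of parameters, some solution joins the fixed states at $t_k$ and $t_{k+1}$.

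Continue for all $k$. The sets $A_i$ are compact, nonempty and nested, so some parameters $a^1,a^2$ survive forever. For these parameters, concatenation gives a solution through all the fixed states.

The current nodes form an infinite branch $v_0,v_1,\ldots$, whose balls shrink to a point $c$. A node off this branch has a ball that misses $c$, so its term in (9) vanishes near $c$. The terms of the nodes on the branch are the functions $\psi_{v_{\ell+1}}$. Thus $f_1^{a^1}+f_2^{a^2}$ has the same value and gradient at $c$ as $\lim_\ell\Phi_{v_\ell}$. Both are zero, by (8) and $c_{v_\ell}\to c$.

By (6), the sets form an instance of codimension two, and every point of $X$ has $y=c$. By move (c), no agent has $y=c$ at any time $t_k$ with $k\geqslant1$. ∎

**Remark 1.** Let $N\geqslant3$ and $0\leqslant\kappa\leqslant n$. Activating the edges of a path one at a time gives a jointly strongly connected network that separates its ends. Hence regular protocols can solve all instances of codimension at most $\kappa$ on all jointly strongly connected networks if and only if $\kappa\leqslant1$. In this sense, no finite number of auxiliary variables improves on the single scalar in (1).

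We now remove all restrictions on memory, messages and continuity in the data, and restrict sensing instead. Fix the network and the initial positions. A *local protocol* is any rule that assigns locally absolutely continuous paths $x_1,\ldots,x_N$ to each instance, subject to the following condition.

> Let $t'\leqslant t''$, and let $C$ be a set of agents that hears no outside agent during $(t',t'')$. Suppose that a second instance satisfies $P_{X_i'}=P_{X_i}$ on a neighborhood of $x_i([0,t'])$ for every $i$, and on a neighborhood of $x_i([0,t''])$ for every $i\in C$. Then the agents in $C$ follow the same paths on $[0,t'']$ in both instances.

Thus an agent cannot react to a difference that nobody has sensed, or that cannot have been reported to it. The use of neighborhoods admits sliding motions such as those in [6]. The switching schedule is known, and relaying along present arcs is instantaneous.

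**Theorem 3.** Let the network be periodic and jointly strongly connected, with meeting number $h$, and let $0\leqslant\kappa\leqslant n$. A local protocol that solves every instance of codimension at most $\kappa$ in finite time exists if and only if

$$h=N\qquad\text{or}\qquad\kappa\leqslant h+1.\tag{10}$$

Moreover, on any network with $h<N$ and $n\geqslant h+2$, periodic or not, every local protocol has an instance of codimension $h+2$ in which no agent ever visits $X$.

*Proof.* We first prove the last statement, which gives the necessity of (10). Relabel the agents so that $1,\ldots,h+1$ never lie in one strongly connected component. Use (4) and (5) with $d=2$ and $L=h+1$.

The *trace* of agent $i$ up to time $t$ is the set of $y$-components of the points $P_{X_i}(x_i(t'))$, $t'\leqslant t$. It is a compact planar curve of finite length, and hence is nowhere dense.

Suppose that $f_i$ is changed, within the class (4), only in a closed disk that misses this trace. The old and new sets then coincide near each of these projected points. A locally nearest point of a convex set is globally nearest. So the projection is unchanged on a neighborhood of $x_i([0,t])$.

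We construct, for each $k$, an instance and a closed disk $D_k$ centered at the contact point of $\sum_i f_i$, such that $D_k$ misses all traces up to $t_k$.

For $k=0$, take $\varphi_i=0$, and choose $c_0$ different from the $y$-components of the initial positions. At a point of $X_i$ with $y=c_0$, every normal vector has zero $y$-component. Hence no initial position projects to such a point. A small disk $D_0$ about $c_0$, of radius at most 1, therefore works.

Given stage $k$, choose $i,j\leqslant L$ such that $\mathcal G(t_k)$ has no path from $j$ to $i$. Let $C$ consist of $i$ and all agents with a path to $i$. Then $j\notin C$, and $C$ hears no outside agent on $(t_k,t_{k+1})$. We apply Lemma 1 twice, each time with $|\psi|_{k+2}\leqslant2^{-k-2}$.

First, change $f_j$ inside $D_k$ so that the contact point moves off the trace $Z$ of agent $i$ up to $t_{k+1}$. Locality for $C$ shows that the path of $i$, and hence $Z$, is unchanged. Choose a closed disk $D'\subset D_k\setminus Z$ about the new contact point.

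Second, let $Z'$ be the union of all traces up to $t_{k+1}$ in this new instance. Change $f_i$ inside $D'$ so that the contact point moves off $Z'$. Since $D'$ misses $Z$, locality for the set of all agents shows that no path or trace changes up to $t_{k+1}$. Choose $D_{k+1}\subset D'\setminus Z'$ about the contact point, with radius at most $2^{-k-1}$. This completes the induction.

The functions converge with all derivatives to functions of the form (4). Their sum has a contact point $c\in\bigcap_kD_k$. By (6), the limit instance has codimension $h+2$. Its functions differ from those of stage $k$ only inside $D_k$, so the two instances have the same paths and traces up to $t_k$. Hence no trace contains $c$. An agent visiting $X$ would be its own projection and would have $y=c$, so no agent visits $X$.

For sufficiency, write $X_J=\bigcap_{i\in J}X_i$, where $J$ always denotes a set of $h$ agents. Let $\mathcal A$ be the family of nonempty affine subspaces obtained from $\mathbb R^n$ by finitely many steps of the following two kinds:

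- replace $\Pi$ by its intersection with a hyperplane on which one coordinate has a given rational value;
- replace $\Pi$ by the affine hull of $\Pi\cap X_J$.

We claim that, under (10), every instance of codimension at most $\kappa$ admits $\Pi\in\mathcal A$, a set $J$ and a segment $\Sigma$ with rational endpoints such that

$$P_K(\Sigma)\cap X\neq\emptyset,\qquad K=\Pi\cap X_J.\tag{11}$$

If $h=N$, take $\Pi=\mathbb R^n$. Assume now that $\kappa\leqslant h+1$. Whenever $\dim(X\cap\Pi)\geqslant1$, a step of the first kind can lower both $\dim\Pi$ and $\dim(X\cap\Pi)$ by exactly one. So some member of $\mathcal A$ of dimension at most $h+1$ meets $X$.

Choose a member $\Pi$ of least dimension that meets $X$. By minimality, $X\cap\Pi$ is a single point $p$, and every $\Pi\cap X_J$ has interior points relative to $\Pi$. We show that, for some $J$, the normal cone of $K$ at $p$ has dimension at least $n-1$. This cone contains all vectors orthogonal to $\Pi$, so we may assume that $\dim\Pi\geqslant2$.

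The interiors of the sets $X_i\cap\Pi$, relative to $\Pi$, are nonempty and have no common point. Separate their product from the diagonal of $\Pi^N$. This gives vectors $\nu_i$ parallel to $\Pi$, not all zero, such that

$$\sum_i\nu_i=0,\qquad \nu_i^{\mathrm T}(x-p)\leqslant0\quad\text{for }x\in X_i\cap\Pi.\tag{12}$$

Choose such a family with the fewest nonzero members. It has more than $h$ of them. Otherwise, a common interior point $x$ of the corresponding sets would give $0=\sum_i\nu_i^{\mathrm T}(x-p)<0$.

Let $J$ index any $h$ of the nonzero members. These vectors are linearly independent. Indeed, a relation $\sum_{i\in J}\beta_i\nu_i=0$ could be scaled so that $\max_i\beta_i=1$. With $\beta_i=0$ outside $J$, the vectors $(1-\beta_i)\nu_i$ would form a smaller nonzero family satisfying (12).

The normal cone of $K$ at $p$ therefore has dimension at least $n-\dim\Pi+h\geqslant n-1$. Its translate $P_K^{-1}(p)$ contains an $(n-1)$-dimensional ball, which some rational segment crosses. This proves (11).

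It remains to search for (11) by a local protocol. We use three operations. In the first two, the agents of $J$ gather and move together at speed at most one. They advance while they lie in one strongly connected component and wait otherwise. They can advance for a fixed positive time in every period.

(a) *Find $K$.* Starting at the point of $\Pi$ nearest the origin, the group follows, by arc length, the descending gradient curve of $\sum_{i\in J}d_i^2$ restricted to $\Pi$. This function is convex and coercive, with Lipschitz gradient. Bounded gradient curves of convex functions in Euclidean space have finite length [18], so the group reaches a minimizer in finite time. That point belongs to $K$ exactly when $K\neq\emptyset$. In that case, any neighborhood of it determines the affine hull of $K$.

(b) *Trace $P_K(\Sigma)$.* Let $\eta$ be the unit-speed path that goes straight from the point found in (a) to an end of $\Sigma$, and then along $\Sigma$. The group follows the 1-Lipschitz curve $P_K\circ\eta$.

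(c) *Test a curve.* One agent follows a curve produced by (b) and records the closed set of parameters at which it lies in its own set.

These operations are local. In (a), the projections determine the gradient field near the part of the curve already followed. In (b) and (c), they determine each $X_i$ near the visited points, as the fixed point set of $P_{X_i}$. In (b), any convex set that agrees with $K$ near those points has the same nearest points to the corresponding part of $\eta$.

After each operation, its outcome and finishing time are relayed to everyone. The set of informed agents grows in each period until it contains all agents. The next operation starts $N$ periods after the finishing time. Thus every motion depends only on information that has reached the agent, and the locality condition holds.

There are countably many choices of a finite sequence of steps defining $\Pi$, a set $J$ and a segment $\Sigma$. The agents treat these choices in a fixed order. They compute $\Pi$ and a point of $K$ by (a), and abandon the choice if an empty set occurs. They then trace the curve by (b), and each agent tests it by (c).

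If the $N$ recorded sets have a common parameter, all agents move to the point with the least such parameter and stop. Each choice takes finite time, and by (11) some choice succeeds. ∎

For example, three agents that meet periodically in all three pairs, and never all at once, have $h=2$. A local protocol can solve every instance in $\mathbb R^3$, but none can solve every instance in $\mathbb R^4$.

Finally, consider the problem

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^Nf_i(x),\tag{13}$$

where agent $i$ holds a $C^\infty$ cost $f_i$ whose Hessian has eigenvalues in $[1,3]$. Let $x^*$ be the minimizer. Define regular protocols by putting $f_i$ in place of $X_i$ in (3), with locally uniform convergence of all derivatives. Define local protocols by putting $f_i$ in place of $P_{X_i}$ in the locality condition. Both classes may use gradients, Hessians and higher derivatives.

**Theorem 4.** (i) Let $n\geqslant1$, and suppose that the network separates two agents. For every regular protocol and initial state, there are costs and a solution with $x_i(t_k)\neq x^*$ for all $i$ and all $k\geqslant1$.

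(ii) Let $n\geqslant2$, and suppose that $\mathcal G(t)$ is never strongly connected. For every local protocol, there are costs such that no agent ever visits $x^*$.

(iii) For $n\geqslant2$ and a periodic network, a local protocol that solves every problem (13) in finite time exists if and only if $\mathcal G(t)$ is strongly connected on some interval.

*Proof.* Use the functions (4) themselves as costs, with $d=n$ and $L=N$. A contact point of their sum is $x^*$.

For (i), repeat the proof of Theorem 2, keeping $f_i=\|y\|^2$ for $i\geqslant3$. The tree construction works in every dimension $d$, and (9) is continuous in $a$ together with all its derivatives.

For (ii), repeat the first part of the proof of Theorem 3, with the paths themselves as traces and with $c_0$ different from the initial positions. Compact curves of finite length are nowhere dense because $n\geqslant2$.

Necessity in (iii) follows from (ii). For sufficiency, the agents gather at the origin and follow the descending gradient curve of $\sum_if_i$ as in operation (a). ∎

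**Remark 2.** The impossibility results concern exact finite-time solution for general convex data. They are compatible with asymptotic convergence [1, 2, 8] and with finite termination when whole constraints can be transmitted [7]. The protocols in Theorems 1 and 3 are exhaustive searches that show the thresholds are attained, and no useful settling-time bound is claimed for them. The exact threshold for regular protocols on a given network that separates no pair of agents is not determined here.
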